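# A 1/s barrier to learning in wide linear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-dimensional theories of learning in linear recurrent networks predict exponential convergence once outlier eigenvalues have found the target timescales. Here we show that this cannot persist. For $N$ neurons, stable Gaussian initialization and any square-integrable target filter, gradient flow admits no width-independent loss bound $L(s)\le M(1+s)^{-1-\delta}$. With probability tending to one, any such bound fails before training time $s=\exp(N^\varepsilon)$. This holds in both the rich and the lazy regime. If the loss is measured on a fixed finite horizon, the bound fails in polynomial time, and a run that obeys it up to a given polynomial time has loss at least $N^{-1-\varepsilon}/(1+s)$ until then. On such a horizon, this floor is attained up to a factor $N^{o(1)}$ for sums of exponentials in the neural tangent scaling.

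## I. Introduction

A recurrent neural network (RNN) can integrate its input when its connectivity is tuned to support a slow mode [1]. Bordelon, Cotler, Pehlevan and Zavatone-Veth [2] described how gradient flow performs this tuning in a linear RNN. From small random weights, an outlier eigenvalue leaves the bulk of the spectrum and then follows a two-dimensional gradient flow with an exponentially attracting minimum. Reduced descriptions have since been developed for low-rank [3] and noisy [4] networks.

The reduction in [2] leaves out the bulk, and its authors identify this as a limitation. One might hope that the bulk only changes constants, so that fast convergence could be proved for the full network. Exact solutions exist, and in the rich regime the weights move far enough that they could disconnect the bulk altogether.

We show that no such theorem holds. Spare parameters are known to slow convergence to $s^{-3}$ when learning a single ReLU neuron [5], and to $s^{-2}$ in symmetric matrix sensing [6]. In a wide linear RNN, we find that every uniform power law faster than $s^{-1}$ fails, whatever the target. On a finite horizon, or in the lazy regime, we also identify the size of the obstruction as $1/(Ns)$.

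## II. Setup

We use the model of [2], absorbing $N^{-1/2}$ into the recurrent, read-in and read-out weights. The parameters $\theta=(A,u,v)$ then start with independent $\mathcal N(0,\sigma^2/N)$ entries. Throughout, $\sigma\in(0,1)$ is fixed. For a target $f_\star\in L^2[0,T]$ and richness parameter $\gamma>0$, put

$$E(\theta)(t)=v^\top e^{(A-I)t}u-\gamma f_\star(t),\qquad L=\int_0^T E^2\,dt,\qquad \dot\theta=-\tfrac12\nabla L. \tag{1}$$

For $T=\infty$ this is exactly the flow of [2], and our $L$ is $\gamma^2$ times theirs. Their simulations use a finite cutoff $T$.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator and $L^2$ norms. Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $J=DE$ and

$$g_h(z)=\int_0^T h(t)e^{(z-1)t}\,dt .$$

Then $J^\top h=\nabla_\theta[v^\top g_h(A)u]$, with $v$-component $g_h(A)u$, and $\dot\theta=-J^\top E$.

Fix $M>0$ and $0<\delta\le1$. We call a run **fast on $[0,S]$** if the flow exists there and

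$$L(s)\le M(1+s)^{-1-\delta}\qquad(0\le s\le S). \tag{2}$$

For $T=\infty$, existence means that $A-I$ remains stable. We require no stability margin.

## III. Convergence for arbitrary targets

### A. No rate faster than 1/s

**Theorem 1.** *For fixed $\sigma,M,\delta$ and $\varepsilon>0$, the probability that the run is fast on $[0,\exp(N^\varepsilon)]$ tends to zero as $N\to\infty$. This holds uniformly in $T\in[1,\infty]$, $\gamma>0$ and $f_\star\in L^2[0,T]$.*

The theorem is false for $\delta=0$. If $f_\star=0$, then $\frac{d}{ds}|u|^2=-2L$, so $(1+s)L(s)\le L(0)+|u_0|^2/2$ while the flow exists. For finite $T$ it exists forever.

Theorem 1 also limits reduced models. Consider a fixed finite-dimensional gradient flow on a real-analytic loss $L_{\rm eff}\ge0$ that converges to a zero. Łojasiewicz's inequality [7] gives $|\nabla L_{\rm eff}|\ge cL_{\rm eff}^{\vartheta}$ near the limit, for some $\vartheta\in(1/2,1)$. Hence $L_{\rm eff}=O(s^{-1/(2\vartheta-1)})$, which is a bound of the form (2). No constant multiple of $L_{\rm eff}$ can therefore bound the loss of a wide network throughout training. This applies to successful trajectories of both the integrator and oscillator reductions in [2].

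### B. Fast learning does not disconnect the bulk

Since $\dot L=-2|\dot\theta|^2$, Cauchy–Schwarz on dyadic intervals shows that fast runs have bounded length:

$$\int_\tau^S|\dot\theta|\,ds\le C\sqrt M(1+\tau)^{-\delta/2},\qquad \int_\tau^S(1+s)^{\delta/4}|\dot\theta|\,ds\le C(1+\tau)^{-\delta/4}. \tag{3}$$

A bounded displacement could still make $u$ an eigenvector of $A$, as it is in the reduced integrator. We show that fast training does not do this.

**Proposition 2.** *Fix $K,K',\eta>0$. There is a constant $C$ such that, with probability tending to one, the following holds. If the run is fast on $[0,S]$ with $S\le N^K$, then*

$$\max_{|z|\le\sigma}|p(z)|\le Ce^{\eta k}\,|p(A_s)u_s| \tag{4}$$

*for all $s\le S$ and all real polynomials $p$ of degree $k\le K'\log N$.*

Both proofs view training as a control system with $O(\log N)$ inputs. We approximate all fast runs by a limited number of open-loop flows, none of which compresses volume too strongly (Appendix A). These flows can rarely reach weights that violate (4) (Appendix B), or weights that fit the target very accurately (Appendix C).

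## IV. The finite-width tail

A heuristic suggests the size of the effect. A kernel mode with eigenvalue $\lambda$ starts with random loss of order $\lambda/N$, which survives until time $1/\lambda$. The modes with $\lambda\approx1/s$ thus contribute about $1/(Ns)$. Appendix D proves that a fast nonlinear run cannot do better.

**Theorem 3.** *Fix $\sigma,\delta,K,\varepsilon$, and let $S\le N^K$ be deterministic. Assume either*

*(a) $T<\infty$ and $M$ are fixed, or*

*(b) $T=\infty$ and $M=M_N\to0$.*

*Then, uniformly in $\gamma$ and $f_\star$, with probability tending to one the run either is not fast on $[0,S]$ or satisfies*

$$L(s)\ge\frac{N^{-1-\varepsilon}}{1+s}\qquad(0\le s\le S).$$

Case (a) includes rich learning. It implies that (2) fails before time $N^{1/\delta+\varepsilon}$, and that a bound $L\le Me^{-as}$ fails before time $(1+\varepsilon)a^{-1}\log N$. Case (b) covers the lazy limit $\gamma\to0$ with a fixed rate bound on the unnormalized loss.

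**Theorem 4.** *Let $\gamma\le N^{-1/2}$, and let $f_\star=\sum_ja_je^{(\lambda_j-1)t}$ be a fixed real-valued finite sum. Assume either that $T<\infty$ is fixed, or that $T=\infty$ and all $|\lambda_j|\le\sigma$. For fixed $K,\varepsilon$, with probability tending to one,*

$$N^{-1-\varepsilon}\le(1+s)L(s)\le N^{-1+\varepsilon}\qquad(0\le s\le N^K).$$

Thus the bound in Theorem 3 is optimal up to $N^{o(1)}$. The choice $\gamma=N^{-1/2}$ is the usual neural tangent scaling.

## V. Discussion

We have shown that the random bulk limits the convergence rate of a wide linear RNN, even when the task has a single timescale. This is compatible with the accuracy of [2] during outlier emergence. It means that the exponential approach seen in the reduced model must be a transient.

The closest lower bounds we know are [5,6], where the slowdown comes from degenerate minima. Ours comes from a hierarchy of weakly driven random modes, and applies to every target. Power laws for linear recurrent models were obtained in [8] for a quadratic objective with assumed power-law spectra. Other work bounds the time needed to learn high frequencies in shallow networks [9], derives thermodynamic speed limits [10], or computes finite-width fluctuations perturbatively [11].

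Our method has two conceptual precedents. Tsipory et al. [12] use a change of measure to keep the kernel nondegenerate under Langevin dynamics. We have no injected noise, and count open-loop controls instead, in the spirit of invariance entropy [13].

Our results have limitations. Theorem 1 gives a violation at some time, rather than a pointwise lower bound. For fixed $\gamma$ and $T=\infty$, we have not reduced its window to a polynomial. Our matching upper bounds cover only the zero target and small $\gamma$. The exact tail of the rich infinite-horizon integrator therefore remains open.

## Appendix A: Fast runs as solutions of a control system

Constants $C,c>0$ may depend on fixed parameters but not on $N$, which we take large. In Appendices A–C they do not depend on $T,\gamma,f_\star$. We may assume $\varepsilon\le1/2$, $K\ge1$ and $\eta\le\delta\log(1/\sigma)/128$. Put $\bar R=\sigma e^{3\eta}\le\sigma^{3/4}$ and $G_z=(z-A)^{-1}$.

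Bai and Yin [14] proved that $\limsup_N\|A_0^n\|\le(n+1)\sigma^n$ almost surely, for each fixed $n$. By submultiplicativity, with probability tending to one,

$$|u_0|,|v_0|\le2,\qquad \|A_0\|\le3,\qquad \|A_0^n\|\le C(\sigma e^{\eta/2})^n\quad\text{for all }n.$$

We consider only such initial points. Their resolvents are bounded on $|z|\ge\sigma e^\eta$. By (3), $\|A-A_0\|_F$, $|u|$ and $|v|$ stay bounded on fast runs.

### 1. Bulk and outliers

**Lemma 5.** *At each point of a fast run there is a radius $R\in[\sigma e^{2\eta},\bar R]$, from a fixed finite set, such that $\|G_z\|\le C$ on $|z|=R$ and $A$ has $m\le C$ eigenvalues outside this circle.*

*Proof.* Truncate the singular value decomposition of $A-A_0$ to write $A=A'+UV^\top$. Here $U,V$ have boundedly many bounded columns, and $\|A'-A_0\|$ is small enough that $A'$ has bounded resolvent on $|z|\ge\sigma e^\eta$. The function

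$$\frac{\det(z-A)}{\det(z-A')}=\det\big(I-V^\top(z-A')^{-1}U\big)$$

is holomorphic and uniformly bounded on $|z|>\sigma e^\eta$, and equals $1$ at infinity. Such functions form a compact family by Montel's theorem. Each has a zero-free circle in the stated range and finitely many zeros outside it. The lower bound on that circle and the zero count persist in a neighborhood of the function. A finite subcover and the Woodbury formula finish the proof. ∎

Let $\Pi'=\frac1{2\pi i}\oint_{|z|=R}G_z\,dz$ and $\Pi=I-\Pi'$. Then $\operatorname{rank}\Pi=m$ and $\|A^n\Pi'\|\le CR^n$.

Write $g=g_E=\sum g_nz^n$. Since $|g|\le C\sqrt L$ on $|z|\le\sqrt\sigma$, we have $|g_n|\bar R^n\le C\sigma^{n/4}$. The cutoff $k_s=\lceil8\log(1+s)/\log(1/\sigma)\rceil$ satisfies

$$\sigma^{k_s/4}\le(1+s)^{-2},\qquad e^{4\eta k_s}\le C(1+s)^{\delta/4}. \tag{A1}$$

Put $B=-\dot A^\top$. The matrix $B-\Pi'B\Pi'$ has rank at most $2m$, and

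$$\Pi'B\Pi'=\sum_ng_n\sum_{i+j=n-1}\Pi'A^iuv^\top A^j\Pi'.$$

The terms with $n\le k_s$ have total rank at most $k_s$. The rest have nuclear norm at most $C(k_s+1)(1+s)^{-2}$. Hence

$$\|\dot A\|_*\le C\log^2(2+s)\big(|\dot\theta|+(1+s)^{-2}\big).$$

This has bounded integral by (3). As $\|A\|$ is bounded, it follows that

$$|\theta_s|^2-|\theta_0|^2\le C. \tag{A2}$$

### 2. The vector fields

We split the velocity using

$$v^\top g(A)u=\sum_ng_n\,v^\top A^n\Pi'u+v^\top g(A)\Pi u .$$

The first part contributes the *bulk fields*

$$V_n=\frac1{2\pi i}\oint_{|z|=R}(z/R)^n\,\nabla(v^\top G_zu)\,dz,$$

with coefficients $-g_nR^n$. The Laplacian of $v^\top G_zu$ in $\theta$ is $2v^\top G_zG_z^\top G_zu$, so $|\operatorname{div}V_n|\le C$.

For the second part, put $\hat u=\Pi g(A)u=-\Pi\dot v$ and $\hat v=\Pi^\top g(A)^\top v=-\Pi^\top\dot u$. Its gradient is

$$\Big(\big(\Pi B\Pi+D\Pi[\hat uv^\top+u\hat v^\top]\big)^\top,\ \hat v,\ \hat u\Big), \tag{A3}$$

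where $D\Pi[Z]=-\frac1{2\pi i}\oint_{|z|=R}G_zZG_z\,dz$. To check this, diagonalize $A$. For an outlier $i$ and a bulk index $j$, entry $(i,j)$ of the transposed matrix gradient is $g(\lambda_i)u_iv_j/(\lambda_i-\lambda_j)$, while $D\Pi$ divides that entry of its argument by $\lambda_i-\lambda_j$. The opposite block is analogous, and $D\Pi$ vanishes on the diagonal blocks. General $A$ follows by continuity.

A *chart* consists of $R$ and two $N\times m$ matrices $X,Y$ that are within a small constant of orthonormal bases for the ranges of $\Pi$ and $\Pi^\top$. Within a fixed distance $r_0$ of the point where the chart is chosen, the resolvent stays bounded on the circle, and the columns $x_i$ of $\Pi X$ and $y_j$ of $\Pi^\top Y$ remain well-conditioned bases. There, (A3) is a combination of the *outlier fields*

$$(y_jx_i^\top,0,0),\qquad(D\Pi[x_iv^\top]^\top,0,x_i),\qquad(D\Pi[uy_j^\top]^\top,y_j,0),$$

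with coefficients $O(|\dot\theta|)$. This estimate needs no stability margin.

In a chart, all fields have bounded derivatives of every fixed order, uniformly in $n$. The matrix component of an outlier field is an outer product of two vectors, or a contour integral of such products. The derivative of an outer product has rank at most $2N$, so outlier fields have divergence $O(N)$.

### 3. Counting controls

Define

$$\Lambda(\tau)=\int_0^\tau\sum_n|g_n|\bar R^n\,ds .$$

Given $\Lambda_0$, an *arc* is a run that is fast on $[0,\tau]$, with $\tau\le N^K$ and $\Lambda(\tau)\le\Lambda_0$.

**Lemma 6.** *Fix $\beta\ge1$ and $0<\varepsilon'\le1/2$. There is a family of at most $e^{C_1N}$ injective smooth maps such that every arc has a map $\Psi$ in the family with*

$$|\Psi(\theta_0)-\theta_\tau|\le N^{-\beta},\qquad|\det D\Psi(\theta_0)|\ge e^{-C_1N}.$$

*This map is defined, with $\|(D\Psi)^{\pm1}\|,\|D^2\Psi\|\le C$, within distance $2/N$ of $\theta_0$. The constant $C_1$ is independent of $\Lambda_0$ and $\beta$. For arcs starting in a given set of diameter at most $1/N$, only $\exp(N^{\varepsilon'})$ maps are needed.*

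*Proof.* Divide each arc into boundedly many stretches of length at most $r_0/4$, and use one chart on each. Taking $X,Y$ from a net of constant precision leaves $e^{CN}$ sequences of charts, with $C$ independent of $\Lambda_0$ and $\beta$.

Discard $V_n$ for $n>C\log N$. This changes the velocity by at most $N^{-\beta-1}$ in time integral. What remains is a system $\dot\theta=\sum_i\alpha_i(s)V_i(\theta)$ with $d=O(\log N)$ bulk and outlier fields, and $\int\sum|\alpha_i|\le C+\Lambda_0$.

Cut the stretches into $O(1/\ell)$ pieces with $\int\sum|\alpha_i|\le\ell=N^{-\varepsilon'/2}$. Choose a fixed $r$ with $\ell^r\le N^{-\beta-1}$. Iterating the fundamental theorem of calculus gives the Chen–Fliess expansion [15] for the flow over one piece:

$$\theta\mapsto\theta+\sum_{j=1}^r\sum_{i_1,\dots,i_j}I_{i_1\dots i_j}\,(V_{i_1}\cdots V_{i_j}\mathrm{id})(\theta)+O(\ell^{r+1}).$$

Here the $I_{i_1\dots i_j}\in[-1,1]$ are iterated integrals of the controls.

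Label an arc by its charts, its numbers of pieces, and these integrals rounded to precision $N^{-\beta-2}$. Apart from the charts, the number of labels is at most $\exp(C\ell^{-1}d^r\log N)\le\exp(N^{\varepsilon'})$. For each label choose one arc, and let $\Psi$ be the flow map generated by its truncated controls. It is injective on its domain.

Compare any arc with this label to the $\Psi$-orbit of its own initial point. On each piece, the existing error is multiplied by at most $1+C\ell$. It then increases by $C\ell^{r+1}+Cd^rN^{-\beta-2}$, plus a constant times the integrated discarded velocity. The final error is thus at most $CN^{-\beta-1}$, and the orbit stays in the charts.

Grönwall's inequality gives the derivative bounds. Liouville's formula gives

$$\log|\det D\Psi|\ge-CN\int|\dot\theta|\,ds-C\Lambda_0\ge-C_1N .$$

Finally, suppose the initial points lie within $1/N$ of each other. The same recursion shows that arcs whose labels agree before a stretch are within $C/N$ at its start. We can use the chart of one of them for all, so the charts add no labels. ∎

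## Appendix B: Persistence of the bulk

We first show that Gaussian weights satisfy (4) with overwhelming probability. Large deviations of recurrence coefficients are used similarly in [16].

**Lemma 7.** *For every $C_2$ there is a $C$ such that, outside a set of Gaussian measure $e^{-C_2N}$, inequality (4) holds for all degrees $k\le N^{1/3}$.*

*Proof.* Orthonormalize $u,Au,\dots$ to obtain $x_0,x_1,\dots$, with

$$u=\sigma b_0x_0,\qquad Ax_j/\sigma=\sum_{i\le j}a_{ij}x_i+b_{j+1}x_{j+1}. \tag{B1}$$

Given the earlier steps, $Ax_j$ is a fresh Gaussian vector. Hence the variables $a_{ij}\sim\mathcal N(0,1/N)$ and $Nb_j^2\sim\chi^2_{N-j}$ are independent. Summing over indices up to $N^{1/3}$, let

$$\mathcal I=\sum a_{ij}^2+\sum(b_j^2-1-\log b_j^2).$$

In $\mathbb Ee^{N\mathcal I/4}$, each $a_{ij}$ contributes $\sqrt2$. By Stirling's formula, each $b_j$ contributes

$$e^{-N/4}\,\frac{(N/2)^{(N-j)/2}}{\Gamma((N-j)/2)}\,\frac{\Gamma(N/4-j/2)}{(N/4)^{N/4-j/2}}=N^{O(1)}.$$

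The expectation is therefore $e^{o(N)}$, and Markov's inequality gives $\mathcal I\le4C_2+4$ with the required probability.

On this event, write $x_j=p_j(A/\sigma)u$ using the polynomials generated by (B1). Put

$$B_j=\max_{i\le j}e^{-\eta i}\max_{|z|\le1}|p_i(z)|,\qquad a_j^2=\sum_ia_{ij}^2 .$$

The recurrence and Cauchy–Schwarz give

$$B_{j+1}\le B_j\max\{1,\ e^{-\eta}(1+C_\eta a_j)/b_{j+1}\}.$$

Because $\mathcal I$ is bounded, every factor is bounded and only boundedly many exceed one. Thus $B_j\le C$. If $p(z)=\sum_{j\le k}c_jp_j(z/\sigma)$, then $|c|=|p(A)u|$, and Cauchy–Schwarz yields (4). ∎

*Proof of Proposition 2.* We also prove that $\Lambda(S)\le C$. Enlarge $K'$ so that $k_s+m\le K'\log N$ for $s\le N^K$.

By (A2), the Gaussian density at the start of an arc is at most $e^{CN}$ times the density at $\Psi(\theta_0)$. Change variables and sum over the maps of Lemma 6. The probability that some arc has $\Psi(\theta_0)$ in the exceptional set of Lemma 7 is at most $e^{(C+2C_1-C_2)N}$. Choose $C_2$, independently of $\Lambda_0$, to make this at most $e^{-N}$.

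Moving the weights by $N^{-\beta}$ changes $p(A)u$ by at most $C^{k+1}N^{-\beta}\max_{|z|\le\sigma}|p|$. For large $\beta$, (4) therefore holds at the end of every remaining arc, with a constant independent of $\Lambda_0$.

Let $p$ be the Taylor polynomial of $g$ of degree $k_s$, and let $\chi$ be the characteristic polynomial of the outliers. Then $|\chi|\ge c$ on $|z|\le\sigma$, and

$$|\chi(A)p(A)u|\le C|p(A)\Pi'u|\le C\big(|\dot\theta|+(1+s)^{-2}\big).$$

Apply (4) to $\chi p$ and use Cauchy's coefficient estimate. This gives

$$\sum_n|g_n|\bar R^n\le Ce^{4\eta k_s}\big(|\dot\theta|+(1+s)^{-2}\big).$$

By (A1) and (3), every remaining arc has $\Lambda\le C_3$, with $C_3$ independent of $\Lambda_0$. Take $\Lambda_0=C_3+1$. Since $\Lambda$ is continuous, a fast run never reaches $\Lambda_0$, and all its initial segments are arcs. ∎

## Appendix C: Proof of Theorem 1

We use the following bound of Basu and Lerario [17, Theorem 1.1]. Let $Z\subset\mathbb R^n$ have codimension at least $k$ and be defined by polynomials of degree at most $D$. If $y\le r/((4D+1)n)$, the fraction of any ball of radius $r$ lying within distance $y$ of $Z$ is at most

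$$4e\,(4nDy/r)^k. \tag{C1}$$

Set $S=\exp(N^\varepsilon)$, $k=\lfloor N^{\varepsilon/5}\rfloor$ and $\tau=N^{16/\delta}$. Let $F$ be the set of initial points whose runs are fast on $[0,S]$ and have $\Lambda(\tau)\le C_3$. By Appendix B, it suffices to show $\mathbb P(F)\to0$.

**Endpoints lie near one algebraic set.** Fix a reference run from $F$, and let $\mu_j$ be its values of $v^\top A^ju$ at time $S$. For any other such run, put $\Delta_j=v_S^\top A_S^ju_S-\mu_j$. Then $|\Delta_j|\le C^{j+1}$, and $\sum\Delta_jt^j/j!$ has $L^2[0,1]$ norm at most $CS^{-1/2}$.

By expansion in Legendre polynomials, the coefficients of a polynomial of degree $n$ are at most $C^{n+1}$ times its $L^2[0,1]$ norm. Truncating at $n=k^3$ gives

$$|\Delta_j|\le j!\,C^n\big(S^{-1/2}+C^n/n!\big)\le e^{-k^3}\qquad(j<k).$$

Let $Z_1$ be the set where $u,\dots,A^{k-1}u$ are dependent, and let

$$Z=Z_1\cup\{\theta:\ v^\top A^ju=\mu_j\text{ for all }j<k\}.$$

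Multiplying the Gram determinant by each of these equations defines $Z$ with degrees at most $(k+1)^2$.

The pairs $(A,u)$ for which $u$ lies in a $j$-dimensional invariant subspace form a set of dimension at most $j(N-j)+[N^2-j(N-j)]+j$. So $Z_1$ has codimension at least $N-k+1\ge k$. Off $Z_1$, the $k$ equations are independent linear conditions on $v$. Thus $Z$ has codimension at least $k$.

Apply (B1) at time $S$. If some $\sigma b_j\le N^{-8}$ with $j<k$, setting it to zero moves the weights by at most $N^{-8}$ into $Z_1$. Otherwise, the singular values of $(u,\dots,A^{k-1}u)$ have product at least $N^{-8k^2}$ and are each at most $C^k$. The least is then at least $(CN^8)^{-k^2}$, so a change in $v$ smaller than $N^{-8}$ cancels all $\Delta_j$ with $j<k$. In both cases, (3) gives

$$\operatorname{dist}(\theta_\tau,Z)\le CN^{-8}.$$

**Few initial points reach this set.** Take a ball of radius $r=N^{-4}$, and apply Lemma 6 with $\beta=8$ and $\varepsilon'=\varepsilon/6$. On this ball, each relevant $\Psi$ is within $Cr^2$ of an affine map with bounded inverse. The points of $F$ assigned to $\Psi$ therefore lie within $CN^{-8}$ of an affine preimage of $Z$. This preimage has the same degree and dimension bounds. By (C1), $F$ occupies a fraction at most

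$$4e\exp(N^{\varepsilon/6})\,N^{-k}\to0$$

of the ball. The Gaussian density varies by a factor at most two on any such ball meeting $F$. Averaging over the centers proves the theorem. ∎

## Appendix D: The finite-width tail

Fix a small $\kappa\le\delta/8$, and then take $\eta$ sufficiently small. We write $\lesssim$ for inequality up to a factor $CN^{C_K\kappa}$, where $C_K$ depends only on $K$. We work on the event of Proposition 2.

### 1. Mode estimates

Let $[h]=\max_{|z|\le R_0}|g_h(z)|\le C\|h\|$. We choose $R_0$, an orthonormal basis $\phi_n$ and scales $\rho_n$ as follows.

In case (a), take a constant $R_0$ exceeding $\|A\|+2$ on fast runs. Orthonormalize the functions $t^ne^{-t}$ on $[0,T]$, and put $\rho_n=1/n!$.

In case (b), the run moves by $o(1)$, by (3). Take $R_0=\sigma e^\eta$ and the Laguerre basis of [2], $\phi_n=\sqrt{2c_0}\,e^{-c_0t}L_n(2c_0t)$ with $c_0=\sqrt{1-\sigma^2}$. Put $\rho_n=\big(\frac{1-c_0}{1+c_0}\big)^{n/2}$.

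In both cases,

$$[\phi_n]\le C\rho_n^{1-\kappa},\qquad|\langle h,\phi_n\rangle|\le C\rho_n^{-1-\kappa}[h]. \tag{D1}$$

In case (a), the $j$th Taylor coefficient of $g_h$ is at most $C^{j+1}\|h\|/j!$, and $g_{\phi_n}$ vanishes to order $n$. This gives the first bound. The second follows from $\langle h,t^je^{-t}\rangle=g_h^{(j)}(0)$ and the Legendre coefficient bound. In case (b),

$$g_{\phi_n}(z)=\frac{\sqrt{2c_0}}{1+c_0-z}\,\zeta^n,\qquad\zeta=\frac{1-c_0-z}{1+c_0-z},$$

and $|z|\le\sigma$ corresponds to $|\zeta|\le\rho_1$. The first bound is immediate, and the second is Cauchy's estimate in $\zeta$.

Next apply (4) to the degree-$k$ Taylor polynomial of $g_h$. In case (a) this gives $[h]\le C^{k+1}(|g_h(A)u|+\|h\|/k!)$. In case (b) it gives $[h]\le Ce^{2\eta k}(|g_h(A)u|+\sigma^{k/4}\|h\|)$. Take the least $k$ that makes the last term at most $\|h\|/x$. Along the run we obtain

$$[h]\le Cx^\kappa|g_h(A)u|+\|h\|/x, \tag{D2}$$

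for $x\ge1$ up to any fixed power of $N$. Recall that $|g_h(A)u|\le|J^\top h|$.

Let $\mathcal V_k=\operatorname{span}(\phi_0,\dots,\phi_{k-1})$, with $1/\rho_k$ at most polynomial in $N$. Using (D1), and (D2) with $x=C\rho_k^{-1-\kappa}$, we find

$$[h]\le C\rho_k^{-2\kappa}|g_h(A)u|\quad(h\in\mathcal V_k),\qquad[h]\le C\rho_k^{1-\kappa}\|h\|\quad(h\perp\mathcal V_k). \tag{D3}$$

Within a fixed distance of the run, Cauchy's formula gives $\|\langle h,D^jE\rangle\|\le C[h]$ for $j=1,2,3$. For $|\xi|\le1$ we also have

$$\|\langle h,D^2E\rangle\|_F+\|\langle h,D^3E[\xi,\cdot,\cdot]\rangle\|_F\le C\sqrt N\,[h]. \tag{D4}$$

Indeed, the second derivative of $v^\top G_zu$ in the direction $(A',u',v')$ is

$$2(v'+A'^\top G_z^\top v)^\top G_z(u'+A'G_zu).$$

This quadratic form and its directional derivatives have rank $O(N)$.

Finally, $\operatorname{rank}J\le2N$. The Laplace transform of any element of its range, evaluated at $z-1$, is a strictly proper rational function with denominator $\det(z-A)^2$.

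### 2. Few directions are contracted

Let $\Phi_s$ be the flow map. Tangent vectors obey

$$\dot\xi=-(J^\top J+H)\xi,\qquad H=\langle E,D^2E\rangle .$$

Taking $x=(1+s)^2$ in (D2) gives

$$\|H\|\le C[E]\le Ca(s),\qquad a(s)=(1+s)^{2\kappa}|\dot\theta|+(1+s)^{-1-\kappa/2}.$$

By (3), $a$ has bounded integral and uniformly small tails. Tangent vectors therefore grow by at most a constant factor.

Let $k(s)$ be the least $k$ with $\rho_k\le(1+s)^{-1/2-\kappa}$. Then $\rho_{k(s)}\ge c(1+s)^{-1/2-2\kappa}$. Let $P_s$ project orthogonally onto $J^\top\mathcal V_{k(s)}$, which has dimension $k(s)$. Between jumps of $k$, (D3) gives

$$\|\dot P\|+\|(I-P)J^\top J\|\le Ca(s),\qquad\text{so}\qquad\Big|\frac d{ds}(I-P)\xi\Big|\le Ca(s)|\xi| .$$

Choose a large constant $s_0$. Require that $P_{s_0}\xi(s_0)=0$, and that at each later jump $\xi$ be orthogonal to the added directions. These are at most $k=k(S)$ linear conditions, and they make $(I-P)\xi$ continuous. They therefore imply

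$$|\xi(S)|\ge\tfrac12|\xi(s_0)|\ge c|\xi(0)|.$$

If $S\le s_0$, the bound $|\xi(S)|\ge c|\xi(0)|$ needs no conditions. Thus $D\Phi_S$ has at most $k$ singular values below $c$.

The space $J^\top\mathcal V_{k+1}$ at time $S$ has dimension $k+1$. It consequently contains a unit vector $J^\top h$ with $|D\Phi_S^\top J^\top h|\ge c$. By (D1) and (D3), $|\langle h,\phi_n\rangle|\lesssim1/\rho_n$. Defining

$$Y_n(\theta_0)=\rho_n^{-1}\langle\phi_n,E(\Phi_S\theta_0)\rangle,$$

we conclude that

$$\max_{n\le k}|\nabla Y_n|\gtrsim1 . \tag{D5}$$

### 3. Smooth dependence on the initial weights

We now show that, within a distance $\gtrsim1$ of the initial point,

$$\|\nabla^2Y_n\|\lesssim1,\qquad\|\nabla^2Y_n\|_F\lesssim\sqrt N\qquad(n\le k). \tag{D6}$$

By (D2), $[h]\le Q|J^\top h|+\nu\|h\|$ with $\nu=N^{-2K-2}$ and $Q\lesssim1$. Moving the weights by $r$ changes $J^\top h$ by at most $Cr[h]$. The inequality thus persists, with doubled constants, within distance $c/Q$ of the run.

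Call a nearby run *tame* if it stays this close, and its values of $\int_0^S[E]$ and $(\int_0^SL)^{1/2}$ exceed those of the original by at most one. For a tame run,

$$2\int_0^S(1+s)|\dot\theta|^2ds\le L(0)+\int_0^SL\,ds\le C. \tag{D7}$$

Let $\xi$ solve $\pm\dot\xi=-(J^\top J+H)\xi$, with unit norm at time $0$ for the upper sign and at time $S$ for the lower sign. Differentiating $|\xi|^2$ gives $|\xi|\le C$ and $\int\|J\xi\|^2\le C$. With $w=J^\top J\xi$,

$$\pm\frac d{ds}\|J\xi\|^2=-2|w|^2-2w\cdot H\xi\pm2\xi\cdot\dot J^\top J\xi\le-|w|^2+C(Q^2|\dot\theta|^2+\nu^2). \tag{D8}$$

Here we used $\|H\|\le C(Q|\dot\theta|+\nu)$ and $|\dot J^\top J\xi|\le C|\dot\theta|(Q|w|+\nu)$.

Multiply by $\omega=1+\min(s,S-s)$ and integrate by parts. By (D7), $\int\omega|w|^2\lesssim1$. Since $\int\omega^{-1}\le C\log N$, it follows that

$$\int_0^S[J\xi]\,ds\lesssim1 . \tag{D9}$$

Using the weight $1+s$ for forward solutions also gives $\|JD\Phi_s\|^2\lesssim(1+s)^{-1}$. Hence $\int\|JD\Phi_s\|_F^2\lesssim N$.

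Now sum the identity in (D8) over the columns $\xi_i$ of $D\Phi_s$. Both $J^\top JD\Phi_s$ and $\dot J^\top JD\Phi_s$ have rank at most $2N$, so their nuclear norms are at most $\sqrt{2N}$ times their Frobenius norms. Estimating the two cross terms in this way gives the summed inequality with last term $CN(Q^2|\dot\theta|^2+\nu^2)$. The same weighted integration yields

$$\int_0^S\Big(\sum_i[J\xi_i]^2\Big)^{1/2}ds\lesssim\sqrt N . \tag{D10}$$

Along a segment of tame initial points, the three quantities defining tameness have Lipschitz constants $\lesssim1$. This follows from $|\xi|\le C$, (D9) and $\int\|J\xi\|^2\le C$. By continuation, all initial points within some distance $\gtrsim1$ are tame.

Finally, take forward solutions $\xi,\xi'$ and the backward solution $\xi^*$ ending at $\rho_n^{-1}J^\top\phi_n$, whose norm is $\lesssim1$. The second variation formula gives

$$\begin{aligned}\nabla^2Y_n[\xi(0),\xi'(0)]={}&\rho_n^{-1}\langle\phi_n,D^2E[\xi,\xi']\rangle\big|_{S}-\int_0^S\Big(\langle E,D^3E[\xi^*,\xi,\xi']\rangle+\langle J\xi^*,D^2E[\xi,\xi']\rangle\\&+\langle J\xi,D^2E[\xi^*,\xi']\rangle+\langle J\xi',D^2E[\xi^*,\xi]\rangle\Big)ds .\end{aligned}$$

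The operator bound in (D6) follows from (D9) and $\int[E]\le C$. For the Frobenius bound, use (D4) on the first three terms and (D10) on the last two.

### 4. Proof of Theorem 3

Enlarge $Q\lesssim1$ to cover the factors in (D5) and (D6), and the inverse of the radius there. Put $y=N^{-1/2-\varepsilon/4}$. Let $F_n$ be the set of fast initial points under consideration with $|\nabla Y_n|\ge1/Q$ and $|Y_n|\le y$.

Within distance $cQ^{-2}$ of $F_n$, the field $V=\nabla Y_n/|\nabla Y_n|^2$ satisfies

$$|V|\le2Q,\qquad\|DV\|\le CQ^3,\qquad\|DV\|_F\le CQ^3\sqrt N .$$

For $|r|\le r_1=cQ^{-3}N^{-1/2}$, the map $U_r=\mathrm{id}+rV$ is therefore injective on $F_n$. It changes $Y_n$ by $r$, up to an error at most $1/N\le y$. The images $U_rF_n$ with $r\in5y\mathbb Z$ are thus disjoint.

Change of variables and the arithmetic–geometric mean inequality give

$$\mathbb P(U_rF_n)+\mathbb P(U_{-r}F_n)\ge2\int_{F_n}\big|\det(I-r^2(DV)^2)\big|^{1/2}e^{-Nr^2|V|^2/2\sigma^2}\,d\mathbb P\ge\mathbb P(F_n).$$

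The last step holds because $r^2\|DV\|_F^2$ and $Nr^2|V|^2$ are small. Summing over $r$ gives $\mathbb P(F_n)\le Cy/r_1\lesssim N^{-\varepsilon/4}$.

There are $O(\log N)$ indices $n$. Outside all the $F_n$, (D5) implies

$$L(S)\ge\rho_k^2y^2\gtrsim N^{-1-\varepsilon/2}/(1+S).$$

Take $\kappa$ small. Apply this bound at $0$, at $S$, and at the boundedly many times $N^{j\varepsilon/4}\le S$. Monotonicity of $L$ covers the remaining times. ∎

### 5. Proof of Theorem 4

In case (a), enlarge $R_0$ to exceed every $|\lambda_j|$. Lemma 7 gives (D1)–(D3) at $\theta_0$. Let $k$ be least with $\rho_k^{1-\kappa}\le N^{-K-1}$. We have

$$\langle\phi_n,E(\theta_0)\rangle=v_0\cdot g_{\phi_n}(A_0)u_0-\gamma\sum_ja_jg_{\phi_n}(\lambda_j).$$

Since $v_0$ is an independent Gaussian vector, with probability tending to one this has size $\lesssim N^{-1/2}\rho_n$ for all $n<k$. The higher modes have total norm at most $CN^{-K-1}$, so $L(0)\lesssim1/N$.

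By (D1) and (D3), the matrix with columns $\rho_n^{-1}g_{\phi_n}(A_0)u_0$, $n<k$, has least singular value $\gtrsim1$. Changing only $v$ to cancel these modes gives a point $\theta^\dagger$ with

$$|\theta^\dagger-\theta_0|\lesssim N^{-1/2},\qquad\|E(\theta^\dagger)\|\le CN^{-K-1}.$$

Taylor's formula then gives

$$\frac d{ds}|\theta-\theta^\dagger|^2\le-L+\|E(\theta^\dagger)\|^2+C[E]\,|\theta-\theta^\dagger|^2 .$$

Suppose that $s\le N^K$, that $\int_0^s[E]\le1$, and that the run has stayed within $c/Q$ of $\theta_0$. Grönwall's inequality gives $\int_0^sL\lesssim1/N$. The first inequality in (D7) then gives $\int_0^s|\dot\theta|\lesssim N^{-1/2}$. Since $[E]\le2Q|\dot\theta|+C\nu$, also $\int_0^s[E]\lesssim N^{-1/2}$.

For small $\kappa$ these estimates improve both suppositions, which therefore hold up to time $N^K$. Hence

$$(1+s)L(s)\le L(0)+\int_0^sL\,ds'\le N^{-1+\varepsilon/2}.$$

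In particular, the run is fast on $[0,N^K]$ with $\delta=1/(2K)$ and $M\to0$. Theorem 3 supplies the lower bound. ∎
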